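\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,natbib,fullpage,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wu}{w^{\mathrm{unif}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Universal Dominance in Ensemble Weighting}\\
\large Beyond Oracle Conditions via the Randomness of the Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

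\begin{document}
\maketitle

\begin{abstract}
Guarantees that a weighted ensemble beats the plain average usually require conditions on the unknown regression function. We show that ensembles of kernel ridge or Gaussian process regressors need no such condition under random design.

Consider $M\ge2$ learners with a common nondegenerate kernel and distinct penalties, trained on $n\ge4M$ observations. We construct one geometric weighting rule, computed from the inputs alone, whose risk is below that of uniform averaging by at least $c\,\E Y^2$, where $c>0$. This holds simultaneously for all square-integrable targets and all noise laws of finite variance. Bias and variance both decrease. Every other fixed mixture is dominated too, unless it uses a single learner. A parallel result covers learners with distinct bandwidths.

The rule needs approximate knowledge of the input law, which finitely many unlabeled inputs can supply. For fixed H\"older kernels, the best constant $c$ decays only polynomially in $n$. In an example, the risk falls by a factor exponential in $n$ for all targets at once.
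\end{abstract}

\section{Introduction: From Conditional to Universal Dominance}

Equal weights are the default way to combine predictors. \citet{fokoue} argues that structured weights, especially geometric ones, should do better for stable learners such as splines, kernel ridge regression and Gaussian process regression. His main result (Theorem~4.1, Structured Weighting Dominance) asserts that a vector $w^\star$ has smaller risk than $\wu=(1/M,\dots,1/M)$ under two conditions. Condition (C1) asks that the span of the weighted, orthogonalized learners $w_m^\star h_m^\perp$ approximate the target strictly better than the span for $\wu$. Condition (C2) asks that $\|w^\star\|_2\le\|\wu\|_2$.

As written, these conditions cannot be met. The first span is contained in the second, and $\wu$ is the only vector with unit sum that satisfies (C2). Their intended content is clear, however: the weights should lower the approximation error without raising the variance. That is still a hypothesis about a particular unknown target. We ask whether it can be turned into a conclusion.

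\begin{quote}
\emph{Can one weighting rule, chosen without knowing the target, have smaller bias and smaller variance than uniform averaging for every target and every noise law?}
\end{quote}

Earlier work suggests a negative answer. Optimal constant weights depend on the data law, and for some laws they are uniform \citep{bates,elliott}. Estimated weights can lose to equal weights \citep{claeskens}. Sharp oracle inequalities for linear smoothers carry a positive remainder \citep{bellec,bellecyang}. In particular, the minimax optimal bound of \citet{peng} for convex aggregation in fixed design has a remainder of order $\sigma^2M/n$ when $M\le\sqrt n$. It certifies an improvement only for targets at which uniform averaging is suboptimal by more than this amount. Moreover, with fixed design, Gaussian noise and in-sample loss, an average of kernel ridge regressors is admissible among all estimators \citep{cohen}.

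Under random design the answer is nevertheless positive. The closest precedent is the ancillarity paradox of \citet{brown}, in which an estimator of a regression intercept is admissible given each design but inadmissible on average over designs. Our result is a phenomenon of the same kind, with a different mechanism: the improved ensemble remains linear in the responses.

Other dominance results make different comparisons. \citet{chen} show that stacking nested regressions beats selecting one of them, and \citet{kim} compare the instance-wise rates of spectral filters. Weights computed without responses appear in determinantal averaging \citep{derezinski}. They also appear in \citet{rhee}, where they lower a worst-case risk but may raise the risk for an individual response. We know of no earlier result that improves on a uniform kernel ensemble for all targets simultaneously.

\subsection*{Contributions}
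\begin{enumerate}
\item For kernel ensembles, we prove strict dominance with no hypothesis on the target or the noise beyond $0<\E Y^2<\infty$ (Theorem~\ref{thm:main}).
\item We show that geometric weights suffice. For a common kernel, we determine exactly which fixed mixtures are dominated (Corollary~\ref{cor:geo}).
\item We bound the best uniform gain between two powers of $n$ (Theorem~\ref{thm:poly}), and show that the relative gain can be exponential (Proposition~\ref{prop:large}).
\item We replace knowledge of the input law by unlabeled data (Corollary~\ref{cor:unlab}). In general, neither this information nor the dependence on the inputs can be dropped (Proposition~\ref{prop:limits}).
\end{enumerate}

\subsection*{Organization of the Paper}
Section~2 fixes the setting. Section~3 studies the derivative of the risk in the weights, and Section~4 proves the main results. Section~5 treats unknown input laws and necessity. Section~6 contains the example.

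\section{Weighting Rules: Definitions and Assumptions}

\subsection{Base Learners}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\cX\times\R$, where $\cX$ is a compact metric space. All laws considered satisfy $\E Y^2<\infty$. The target is $f^\star(x)=\E[Y\mid X=x]$. Norms and inner products without subscripts are those of $L^2$ of the input law.

Let $k_1,\dots,k_M$ be continuous positive semidefinite kernels with reproducing kernel Hilbert spaces $\sH_m$. The learner $h_m$ minimizes $n^{-1}\sum_i(Y_i-h(X_i))^2+\|h\|_{\sH_m}^2$, so the penalty level is absorbed into the kernel. For a measure $\nu$, put
\[
T_m(\nu)h=\int h(x)k_m(\cdot,x)\,\nu(dx),\qquad
\ell_m(x;\nu)=(I+T_m(\nu))^{-1}k_m(\cdot,x).
\]
If $\nu_n$ is the empirical measure of the inputs, the normal equations give
\begin{equation}\label{eq:learner}
h_m=\frac1n\sum_{i=1}^nY_i\,\ell_m(X_i;\nu_n).
\end{equation}
For probability measures $\nu$, the functions $\ell_m(x;\nu)$ are uniformly bounded in $\sH_m$, hence in the supremum norm. We write $\hat f_u=\sum_mu_mh_m$ and $\ell_u=\sum_mu_m\ell_m$ for $u\in\R^M$, and $\Delta_M$ for the simplex.

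\subsection{Weighted Ensembles and Their Risk}

\begin{definition}[Weighting Rule]
A \emph{weighting rule} is a bounded measurable function $W$ of $\mathbf X=(X_1,\dots,X_n)$ with values in $\R^M$. Its risk is
\[
\cE(W)=\E\|\hat f_W-f^\star\|^2
=\underbrace{\E\big\|\E[\hat f_W\mid\mathbf X]-f^\star\big\|^2}_{\text{bias }\mathcal A(W)}
+\underbrace{\E\big\|\hat f_W-\E[\hat f_W\mid\mathbf X]\big\|^2}_{\text{variance }\mathcal V(W)}.
\]
\end{definition}

We use one classical fact. If $f^\star$ is a centered Gaussian process with covariance $k_m/n$ and the noise is standard normal, then $h_m$ is the posterior mean \citep[Chapter~2]{rw}. Writing $\E_m$ for expectation in this model given the inputs, we get
\begin{equation}\label{eq:bayes}
\E_m\|\hat f_W-f^\star\|^2=\E_m\|h_m-f^\star\|^2+\E_m\|\hat f_W-h_m\|^2 .
\end{equation}

\subsection{Standing Assumptions}

\begin{description}
\item[(A1) Reference law.] $P$ is a probability measure with full support in $\cX$.
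\item[(A2) Dictionary.] One of the following holds.
\begin{description}
\item[(D1) Distinct penalties.] $k_m=k/\lambda_m$ with distinct $\lambda_m>0$. Every $x\in\cX$ has a \emph{partner} $x'$ with $k(x,x')^2<k(x,x)k(x',x')$.
\item[(D2) Distinct kernels.] $k_m(x,x)=a$ for all $m$ and $x$. Every $x$ has a \emph{partner} $x'$ for which the $M$ numbers $|k_m(x,x')|$ are distinct and smaller than $a$.
\end{description}
\item[(A3) Weighting family.] $t\mapsto w(t)\in\R^M$ is a $C^2$ curve on $[-1,1]$. Put $w=w(0)$ and $v=w'(0)$, and call $m$ \emph{active} if $v_mw_m\ne0$. There are at least two active indices under (D1), and at least three under (D2).
\end{description}

Suppose that $\cX$ has at least two points. Then (D1) covers all strictly positive definite kernels, including Gaussian, Mat\'ern and Sobolev spline kernels. It also covers ridge regression on continuous features whose span contains the constants and a nonconstant function, such as polynomials and regression splines. Condition (D2) covers Gaussian or Mat\'ern kernels with a common penalty and distinct bandwidths.

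\section{The First Variation of the Risk: An Analysis of Poles}

Assumptions (A1)--(A3) are in force in this section.

\subsection{Reduction to a First-Order Inequality}

Define
\[
F=\langle\hat f_v,\hat f_w\rangle-\langle\hat f_v,f^\star\rangle,\qquad
Z=\frac1n\sum_{i=1}^nY_i^2+\|f^\star\|^2 .
\]
Thus $2F$ is the derivative of the loss along the curve at $t=0$, and $\E Z\le2\E Y^2$. We seek one function $g$ of the inputs that satisfies
\begin{equation}\label{eq:goal}
\E[g(\mathbf X)F]\ge\frac{\E Y^2}{2n}
\end{equation}
for every conditional law of $Y$.

\begin{lemma}[Descent]\label{lem:descent}
There is $C_0\ge1$, depending only on the kernels and the curve, with the following property. Let $|g|\le\bar g$ with $\bar g\ge1$, and let $g^{\rm sym}$ be the average of $g$ over permutations of its arguments. Set $W=w\big(-g^{\rm sym}/(2C_0n\bar g^2)\big)$. Then every law satisfying \eqref{eq:goal} satisfies
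\[
\cE(W)\le\cE(w)-\frac{\E Y^2}{4C_0n^2\bar g^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:learner}, $\|h_m\|_\infty^2$ is at most a constant times $Z$. Taylor's formula therefore gives $C_0\ge1$ such that
\[
\|\hat f_{w(t)}-f^\star\|^2\le\|\hat f_w-f^\star\|^2+2tF+\tfrac12C_0t^2Z,\qquad|t|\le1 .
\]
Since $F$ is symmetric in the observations, $\E[g^{\rm sym}F]=\E[gF]$. Substitute $t=-g^{\rm sym}/(2C_0n\bar g^2)$ and take expectations.
\end{proof}

\subsection{Designs on Two Sites}

Fix a point $z_1$ and a partner $z_2$. Define the $2\times2$ matrices
\begin{gather*}
K_m=\big(k_m(z_i,z_j)\big)_{ij},\qquad
\Gamma_{ml}=\big(\langle k_m(\cdot,z_i),k_l(\cdot,z_j)\rangle_{L^2(P)}\big)_{ij},\\
J=\diag(\tau,1-\tau),\qquad G_m=(I+JK_m)^{-1}.
\end{gather*}
Suppose that the first $j=n\tau$ inputs equal $z_1$ and the others equal $z_2$. Then
\[
h_m=\big(k_m(\cdot,z_1),k_m(\cdot,z_2)\big)G_my,\qquad
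y=\frac1n\Big(\sum_{i\le j}Y_i,\ \sum_{i>j}Y_i\Big)^{\!\top}.
\]
Let the responses be independent, with means $\mu=(\mu_1,\mu_2)^\top$ and variances $\sigma_1^2,\sigma_2^2$ at the two sites. Put $N=\diag(N_1,N_2)=\diag(\sigma_1^2,\sigma_2^2)/n$. Then $\E y=J\mu$ and $\E yy^\top=J\mu\mu^\top J+JN$. With inner products in $L^2(P)$, the mean of $F$ is therefore
\begin{equation}\label{eq:R}
R(\tau)=\sum_{m,l}v_mw_l\tr\big[G_m^\top\Gamma_{ml}G_l(J\mu\mu^\top J+JN)\big]
-\sum_mv_m\,\xi_m^\top G_mJ\mu ,
\end{equation}
where $\xi_m=(\langle k_m(\cdot,z_i),f^\star\rangle)_{i=1,2}$.

We now let the $\xi_m$ be arbitrary vectors and regard $R$ as a rational function of $\tau$. Its poles lie among the zeros of $D_m(\tau)=\det(I+JK_m)$.

\begin{lemma}[Distinct Poles]\label{lem:poles}
Each $D_m$ is a quadratic with two simple real zeros $\tau_m^-<0$ and $\tau_m^+>1$. These $2M$ zeros are distinct. Nonzero null vectors $\alpha_m^-$ and $\alpha_m^+$ of $I+JK_m$ at $\tau_m^-$ and $\tau_m^+$ are linearly independent.
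\end{lemma}

\begin{proof}
We have $D_m=1+\tau k_m(z_1,z_1)+(1-\tau)k_m(z_2,z_2)+\tau(1-\tau)\det K_m$, with $\det K_m>0$. So $D_m$ is strictly concave and at least $1$ on $[0,1]$, which proves the first claim.

Under (D1), write $K_m=K/\lambda_m$. For $\tau\notin[0,1]$ we have $\det(JK)<0$, so $JK$ has exactly one negative eigenvalue. The equation $D_m(\tau)=0$ says that this eigenvalue is $-\lambda_m$, which determines $m$. Under (D2), $D_m=1+a+\tau(1-\tau)(a^2-k_m(z_1,z_2)^2)$, so a zero again determines $m$.

Finally, a common null vector $\alpha$ at the two zeros would satisfy $\diag(1,-1)K_m\alpha=0$, hence $\alpha=0$.
\end{proof}

\subsection{A Rigidity Property}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\Pi$ and $N$ be positive semidefinite $2\times2$ matrices, with $N$ diagonal. Suppose that
\[
L_m^\pm(\Pi,N):=(\alpha_m^\pm)^\top(\Pi-NK_m)\alpha_m^\pm=0
\]
for both signs and every active $m$. Then $\Pi=N=0$.
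\end{lemma}

\begin{proof}
A null vector of $I+JK_m$ satisfies $\alpha_1=-\tau(K_m\alpha)_1$ and $\alpha_2=-(1-\tau)(K_m\alpha)_2$. Hence the quadratic form
\[
\Phi_m(\alpha)=\alpha_1(K_m\alpha)_2+\alpha_2(K_m\alpha)_1+(K_m\alpha)_1(K_m\alpha)_2
\]
vanishes at $\alpha_m^\pm$. This form is nonzero, because its coefficient of $\alpha_1\alpha_2$ is positive. The binary quadratic forms vanishing at two independent vectors make up a one-dimensional space. For each active $m$ there is therefore $\theta_m\in\R$ with
\begin{equation}\label{eq:prop}
\alpha^\top(\Pi-NK_m)\alpha=\theta_m\Phi_m(\alpha)\qquad\text{for all }\alpha\in\R^2 .
\end{equation}

\emph{Case (D1).} Put $H=K^{-1}$ and $B=H\Pi H$, and write $\lambda=\lambda_m$ and $\theta=\theta_m/\lambda_m$. Substituting $\alpha=Hu$ in \eqref{eq:prop} gives
\[
u^\top(B-HN/\lambda)u=\theta\big[H_{12}(u_1^2+u_2^2)+(\tr H+1/\lambda)u_1u_2\big].
\]
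Comparing coefficients, we obtain
\begin{gather}
B_{11}-H_{11}N_1/\lambda=\theta H_{12}=B_{22}-H_{22}N_2/\lambda,\label{eq:c1}\\
2B_{12}-H_{12}\tr N/\lambda=\theta(\tr H+1/\lambda).\label{eq:c2}
\end{gather}
The outer terms of \eqref{eq:c1} agree for two values of $\lambda$. Thus $B_{11}=B_{22}=:p\ge0$ and $H_{11}N_1=H_{22}N_2=:q\ge0$. Multiply \eqref{eq:c2} by $\lambda H_{12}$ and use $\theta H_{12}=p-q/\lambda$ to get
\[
\lambda\,(p\tr H-2B_{12}H_{12})-q/\lambda=q\tr H-p-H_{12}^2\tr N .
\]
Now $|B_{12}|\le p$ and $2|H_{12}|<\tr H$. Unless $p=q=0$, the left side is strictly increasing in $\lambda>0$, while the right side is constant. Since there are two solutions, $p=q=0$. Hence $\Pi=N=0$.

\emph{Case (D2).} Put $\kappa_m=k_m(z_1,z_2)$. Comparing coefficients in \eqref{eq:prop} gives
\[
\Pi_{11}-aN_1=\Pi_{22}-aN_2=(1+a)\theta_m\kappa_m,\qquad
2\Pi_{12}-\kappa_m\tr N=\theta_m(2a+a^2+\kappa_m^2).
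\]
So $\omega=\theta_m\kappa_m$ is the same for all active $m$. Multiplying the last equation by $\kappa_m$ yields
\[
(\tr N+\omega)\kappa_m^2-2\Pi_{12}\kappa_m+\omega(2a+a^2)=0 .
\]
This holds for three distinct values of $\kappa_m$, so all three coefficients vanish. Thus $\omega=0$, $N=0$ and $\Pi=0$.
\end{proof}

\subsection{A Positive Combination of Designs}

\begin{proposition}\label{prop:cert}
For any distinct $\tau_0,\dots,\tau_{4M}\in[0,1]$, there are real numbers $\beta_0,\dots,\beta_{4M}$ such that
\[
\sum_j\beta_jR(\tau_j)\ge|\mu|^2+\tr N
\]
for all $\mu,\xi_1,\dots,\xi_M\in\R^2$ and all diagonal $N\succeq0$.
\end{proposition}

\begin{proof}
Let $D=\prod_mD_m$. Since $G_m=\adj(I+JK_m)/D_m$, the function $D^2R$ is a polynomial. As $|\tau|\to\infty$ we have $G_m=O(1/|\tau|)$, so $R$ stays bounded. Hence $D^2R$ has degree at most $4M$. By Lagrange interpolation, its value at any point is a linear combination of the $R(\tau_j)$, with coefficients that do not depend on $(\mu,N,\xi)$.

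Evaluate $D^2R$ at $\tau_m^\pm$, with $m$ active. Put $\alpha=\alpha_m^\pm$ and $u=-K_m\alpha$, so that $Ju=\alpha$ and $u^\top(I+JK_m)=0$. The zero of $D_m$ is simple, so $I+JK_m$ has rank one and its adjugate is a nonzero multiple of $\alpha u^\top$. By Lemma~\ref{lem:poles}, $DG_m$ is also a nonzero multiple of $\alpha u^\top$ at this point, whereas $DG_l=0$ for $l\ne m$. The second sum in \eqref{eq:R} contributes nothing, because its poles are simple. Thus $(D^2R)(\tau_m^\pm)$ is a fixed nonzero multiple of
\[
v_mw_m\,(\alpha^\top\Gamma_{mm}\alpha)\;u^\top(J\mu\mu^\top J+JN)u
=v_mw_m\,(\alpha^\top\Gamma_{mm}\alpha)\,L_m^\pm(\mu\mu^\top,N).
\]
Here $\alpha^\top\Gamma_{mm}\alpha$ is the squared $L^2(P)$ norm of a continuous function whose values at the two sites are $K_m\alpha\ne0$. It is positive by (A1). So each $L_m^\pm(\mu\mu^\top,N)$ with $m$ active is a fixed linear combination of the $R(\tau_j)$.

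We finish with a separation argument of the kind used in complete class theory \citep{wald}. Consider the pairs $(\Pi,N)$ of positive semidefinite matrices with $N$ diagonal and $\tr\Pi+\tr N=1$. Their image under the linear map $(L_m^\pm)_{m\text{ active}}$ is compact and convex. By Lemma~\ref{lem:rigid}, it does not contain $0$. Hence some linear combination of the $L_m^\pm$ is at least $1$ on these pairs. By homogeneity it is at least $\tr\Pi+\tr N$ without the normalization. Take $\Pi=\mu\mu^\top$.
\end{proof}

\section{Main Theorem: Structured Weighting Wins for Every Target}

\subsection{Statement of the Main Theorem}

\begin{theorem}[Universal Dominance]\label{thm:main}
Assume \textnormal{(A1)--(A3)} and $n\ge4M$. There exist a continuous symmetric function $t:\cX^n\to[-1,1]$, a constant $c>0$ and a neighborhood $\mathcal U$ of $P$ in the weak topology such that the rule $W=w(t(\mathbf X))$ satisfies
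\begin{equation}\label{eq:main}
\cE(W)\le\cE(w)-c\,\E Y^2
\end{equation}
for every law of $(X,Y)$ whose input law lies in $\mathcal U$. For all these laws,
\[
\mathcal A(W)\le\mathcal A(w)-c\,\|f^\star\|^2,\qquad
\mathcal V(W)\le\mathcal V(w)-c\,\E\Var(Y\mid X).
\]
\end{theorem}

The target need not belong to any $\sH_m$, and the noise may be heteroscedastic. The statement concerns a fixed $n$, so the penalties may depend on $n$ in any way.

\subsection{Proof}

Write $Q$ for the input law, and $Q\chi$ for $\int\chi\,dQ$.

\emph{Step 1: from sites to neighborhoods.} Fix $x\in\cX$ and a partner $x'$. Take the coefficients $\beta_j$ of Proposition~\ref{prop:cert} for this pair and the nodes $\tau_j=j/n$, $0\le j\le4M$. Let $F_j$ be obtained from $F$ by two changes. The inputs are replaced by $j$ copies of $x$ followed by $n-j$ copies of $x'$, and the first inner product is taken in $L^2(P)$. The responses are unchanged, and the second inner product stays in $L^2(Q)$.

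The functions $\ell_m(X_i;\nu_n)$ depend continuously on the inputs in the supremum norm. At the two-site designs, their finitely many inner products are weakly continuous in $Q$. By \eqref{eq:learner}, there are therefore open sets $U\ni x$ and $U'\ni x'$ such that
\begin{equation}\label{eq:approx}
|\varrho F-F_j|\le\frac{Z}{4n\sum_i|\beta_i|}
\end{equation}
whenever $\mathbf X\in U^j\times(U')^{n-j}$, the law $Q$ is close enough to $P$, and the scalar $\varrho$ is close enough to $1$. These requirements do not depend on the responses or on $f^\star$.

\emph{Step 2: construction of $g$.} Cover $\cX$ by finitely many such sets $U_r$, with associated $U_r'$ and $\beta_{rj}$. Let $(\chi_r)$ be a continuous partition of unity subordinate to this cover, with zero functions discarded. Let $\chi_r'\ge0$ be continuous, nonzero and supported in $U_r'$. By (A1), $P\chi_r$ and $P\chi_r'$ are positive. Define the continuous function
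\[
g(x_1,\dots,x_n)=\sum_r(P\chi_r)\sum_{j=0}^{4M}\beta_{rj}
\prod_{i\le j}\frac{\chi_r(x_i)}{P\chi_r}\prod_{i>j}\frac{\chi_r'(x_i)}{P\chi_r'} .
\]

\emph{Step 3: verification of \eqref{eq:goal}.} Let $\E_{rj}$ denote expectation for independent observations, of which the first $j$ have density $\chi_r(X)/Q\chi_r$ and the others have density $\chi_r'(X)/Q\chi_r'$ with respect to the law of $(X,Y)$. Then
\[
\E[gF]=\sum_r(Q\chi_r)\sum_j\beta_{rj}\,\varrho_{rj}\,\E_{rj}F,\qquad
\varrho_{rj}=\Big(\frac{Q\chi_r}{P\chi_r}\Big)^{j-1}\Big(\frac{Q\chi_r'}{P\chi_r'}\Big)^{n-j}.
\]
Since $\varrho_{rj}\to1$ as $Q\to P$, we can choose $\mathcal U$ so that \eqref{eq:approx} applies to every term when $Q\in\mathcal U$.

Let $s_r$ and $s_r'$ be the second moments of $Y$ under the two tilted laws. Then $\E_{rj}Z\le s_r+s_r'+\|f^\star\|^2$. Also $\E_{rj}F_j=R(j/n)$, where $\mu$ and $nN$ contain the tilted means and variances, and the $\xi_m$ are computed in $L^2(Q)$. These parameters do not depend on $j$, and $|\mu|^2+\tr N\ge(s_r+s_r')/n$. Proposition~\ref{prop:cert} and \eqref{eq:approx} give
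\[
\sum_j\beta_{rj}\varrho_{rj}\E_{rj}F\ge\frac{s_r+s_r'}n-\frac{s_r+s_r'+\|f^\star\|^2}{4n}\ge\frac{3s_r-\E Y^2}{4n}.
\]
Because $\sum_rQ\chi_r=1$ and $\sum_r(Q\chi_r)s_r=\E Y^2$, inequality \eqref{eq:goal} follows. Lemma~\ref{lem:descent} then gives \eqref{eq:main}.

Finally, $\mathcal A$ is the risk under the law of $(X,f^\star(X))$, and $\mathcal V$ is the risk under the law of $(X,Y-f^\star(X))$. Applying \eqref{eq:main} to these two laws completes the proof.\qed

\subsection{Geometric, Fibonacci and Other Weights}

Say that $W$ \emph{dominates} $w$ if $\cE(W)\le\cE(w)$ for all laws with input law $P$, with strict inequality for at least one.

\begin{corollary}\label{cor:geo}
Assume \textnormal{(A1)} and $n\ge4M$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Under \textnormal{(D1)} with $M\ge2$, or \textnormal{(D2)} with $M\ge4$, there is a geometric rule $W_m=\rho(\mathbf X)^m/\sum_l\rho(\mathbf X)^l$ that satisfies \eqref{eq:main} with $w=\wu$.
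\item Under \textnormal{(D1)}, a fixed $w\in\Delta_M$ is dominated by a rule with values in $\Delta_M$ if and only if it has at least two nonzero entries. In that case the rule can be chosen to satisfy \eqref{eq:main}.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $w_m(t)=e^{tm}/\sum_le^{tl}$. Then $v_m=(m-\frac{M+1}2)/M$. This never vanishes for even $M$ and vanishes once for odd $M$, so (A3) holds.

For (ii), if $w$ has two positive entries, use a short segment that moves mass between them. If $w$ is the $m$th vertex and $W$ is never worse, then integrating \eqref{eq:bayes} gives $\E_m\|\hat f_W-h_m\|^2=0$ for almost every design. The responses have nonsingular covariance under $\E_m$. So $\hat f_W$ and $h_m$ are almost surely the same linear function of the responses, and their risks agree under every law with input law $P$.
\end{proof}

In particular, the fixed Fibonacci weights of \citet{fokoue} are themselves dominated. The partner condition in (D1) cannot simply be omitted. For $k\equiv1$, the uniform average is again a kernel ridge regressor, and the argument just given shows that it is not dominated.

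\subsection{The Size of the Gain}

The rule built above changes the weights only on strongly clustered samples, so its constant $c$ may be exponentially small in $n$. A different choice of $g$ avoids this.

\begin{theorem}[Polynomial Gain]\label{thm:poly}
Assume \textnormal{(A1)--(A3)}. Let $\cX=[0,1]^d$, let $P$ have a density bounded away from zero, and let the kernels be H\"older continuous. Keep $P$, the kernels and the curve fixed as $n$ grows. There are constants $r_0,A,C$ such that, for all large $n$, some rule $W=w(t(\mathbf X))$ satisfies \eqref{eq:main} with $c=n^{-A}$ for every law with input law $P$. The function $t$ is a U-statistic of order $r_0$. No rule achieves $c>C/n$.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants that depend only on $P$, the kernels and the curve. If $Y$ is standard normal and independent of $X$, then \eqref{eq:learner} gives $\cE(w)\le C/n$. This proves the last claim. For the rest, we transfer Proposition~\ref{prop:cert} to typical samples by analytic continuation.

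\emph{Step 1: discretization.} Divide $\cX$ into $L^d$ equal cubes, and let $\pi$ map each point to the center of its cube. Let $\bar P$ be the law of $\pi(X)$. For a center $z$, put
\[
\mu(z)=\E[Y\mid\pi(X)=z],\qquad N(z)=\Var(Y\mid\pi(X)=z)/n,\qquad V=\mu^2+N .
\]
Let $\bar f=\mu\circ\pi$ and $\bar V=\int V\,d\bar P$. Then $\|\bar f\|^2\le\bar V$ and $\E[Y^2\mid\pi(X)=z]\le nV(z)$.

Let $\bar F$ be $F$ with $X_i$ replaced by $\pi(X_i)$ and $f^\star$ by $\bar f$. For some $\gamma>0$, each map $x\mapsto k_m(\cdot,x)$ is $\gamma$-H\"older into $\sH_m$. By the resolvent identity, rounding the inputs moves $h_m$ by at most $CL^{-\gamma}Z^{1/2}$ in $\sH_m$. Moreover, $\langle h,f^\star-\bar f\rangle=\langle h-h\circ\pi,f^\star-\bar f\rangle$ and $\|h-h\circ\pi\|_\infty\le CL^{-\gamma}\|h\|_{\sH_m}$ for $h\in\sH_m$. Hence
\begin{equation}\label{eq:disc}
|F-\bar F|\le CL^{-\gamma}Z .
\end{equation}
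Given rounded inputs with empirical measure $\nu$, the conditional mean of $\bar F$ is
\[
\Psi(\nu)=\Big\langle\int\mu\,\ell_v\,d\nu,\ \int\mu\,\ell_w\,d\nu-\bar f\Big\rangle+\int N\,\langle\ell_v,\ell_w\rangle\,d\nu ,
\]
where $\ell_u$ stands for $\ell_u(z;\nu)$ and the integrals are over $z$.

\emph{Step 2: uniform coefficients.} Let $\tau_j=j/(4M)$. For centers $z\ne z'$, put
\[
q_j=\tau_j\delta_z+(1-\tau_j)\delta_{z'},\qquad S=V(z)+V(z')+\bar V .
\]
Then $\Psi(q_j)$ is the value $R(\tau_j)$ in \eqref{eq:R} for the sites $z,z'$ and the target $\bar f$. A small displacement of the sites changes this value by a small multiple of $|\mu|^2+\tr N+\|\bar f\|^2\le S$. So the coefficients that Proposition~\ref{prop:cert} provides for a pair $(x,x')$ satisfy
\begin{equation}\label{eq:unif}
\sum_j\beta_j\Psi(q_j)\ge V(z)+V(z')-S/16
\end{equation}
for all $z$ near $x$ and $z'$ near $x'$. Finitely many of the neighborhoods of the points $x$ cover $\cX$. For large $L$, every center $z$ therefore has a center $z'$ and coefficients satisfying \eqref{eq:unif}, with $\sum_j|\beta_j|\le B_0$ for a constant $B_0$. These choices do not involve the law of $Y$.

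\emph{Step 3: continuation.} Fix $z$ and $j$. Let $\psi_j(s)$ be the mean of $\Psi$ at the empirical measure of $n$ independent draws from $(1-s)\bar P+sq_j$. This is a polynomial in $s$. On $[0,1]$ we have $D_m\ge1$, and so $|R'|\le CS$. A binomial proportion has standard deviation at most $n^{-1/2}$, which gives
\begin{equation}\label{eq:binom}
|\psi_j(1)-\Psi(q_j)|\le CS/\sqrt n .
\end{equation}

Next we bound the derivatives of $\psi_j$ on $[0,1]$. Extend inner products bilinearly. By a Neumann series, there is a constant $\epsilon\in(0,1)$ such that $\Psi$ is holomorphic on the complex measures on the grid that lie within total variation norm $\epsilon$ of a probability measure. There it satisfies $|\Psi(\nu)|\le C(\int V\,d|\nu|+\bar V)$.

Let $1\le l\le n$. Draw independently $U_i\sim\bar P$ and $U_i'\sim q_j$ for $i\le l$, and $U_i\sim(1-s)\bar P+sq_j$ for $l<i\le n$. Set
\[
\nu_\zeta=\frac1n\sum_{i\le n}\delta_{U_i}+\frac1n\sum_{i\le l}\zeta_i(\delta_{U_i'}-\delta_{U_i}).
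\]
Differentiate the product measure $l$ times, and write each resulting difference as the integral of a derivative. With $(n)_l=n!/(n-l)!$, this gives
\[
\psi_j^{(l)}(s)=(n)_l\,\E\int_{[0,1]^l}\partial_{\zeta_1}\cdots\partial_{\zeta_l}\Psi(\nu_\zeta)\,d\zeta .
\]
For $\zeta\in[0,1]^l$, the measure $\nu_\zeta$ is a probability. Apply Cauchy's estimate on the polydisc of radius $\epsilon n/(2l)$ around $\zeta$. On this polydisc,
\[
\int V\,d|\nu|\le\frac1n\sum_{i\le n}V(U_i)+\frac2l\sum_{i\le l}\big(V(U_i)+V(U_i')\big),
\]
and the right side has mean at most $3S$. Therefore $|\psi_j^{(l)}(s)|\le CS(2l/\epsilon)^l\le CS(2e/\epsilon)^l\,l!$. The last bound also holds for $l=0$. By Taylor expansion, $|\psi_j|\le CS$ on the convex set $\Omega$ of complex numbers at distance less than $\epsilon/(4e)$ from $[0,1]$.

We now use the classical method of continuation by a conformal map. Let $\phi$ map the unit disc conformally onto $\Omega$, with $\phi(0)=0$. The Taylor coefficients of $\psi_j\circ\phi$ are bounded by $CS$, so its series converges geometrically at $\phi^{-1}(1)$. Truncate this series and take real parts. We obtain $r_0$ and real $b_0,\dots,b_{r_0}$ such that
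\begin{equation}\label{eq:cont}
\Big|\psi_j(1)-\sum_{l\le r_0}b_l\psi_j^{(l)}(0)\Big|\le\frac{S}{16B_0}.
\end{equation}
These numbers do not depend on $n$, $L$, $z$, $j$ or the law of $Y$.

\emph{Step 4: construction of $g$.} Let $p_j=(dq_j/d\bar P)\circ\pi$, so that $0\le p_j\le CL^d$. Define
\[
g_z=\sum_j\beta_j\sum_{l\le r_0}b_l\,(n)_l\prod_{i\le l}\big(p_j(X_i)-1\big).
\]
Then $\E[g_z\bar F]=\sum_j\beta_j\sum_lb_l\psi_j^{(l)}(0)$. Since $\E[p_j(X)+1]=2$ and $\E[(p_j(X)+1)Y^2]\le nS$, we also have $\E[|g_z|Z]\le Cn^{r_0+1}S$. Choose $L=\lceil n^{(r_0+2)/\gamma}\rceil$. By \eqref{eq:disc}, replacing $\bar F$ by $F$ costs at most $CS/n$. For large $n$, \eqref{eq:unif}--\eqref{eq:cont} now give
\[
\E[g_zF]\ge V(z)+V(z')-S/4\ge\tfrac34V(z)-\tfrac14\bar V .
\]
Hence $g=\sum_z\bar P(z)g_z$ satisfies $\E[gF]\ge\bar V/2\ge\E Y^2/(2n)$. It depends only on the first $r_0$ inputs, and $|g|\le C(nL^d)^{r_0}$. Lemma~\ref{lem:descent} completes the proof.
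\end{proof}

\subsection{Interpretation}

On any one design, a change of weights may help some targets and hurt others. The terms of this trade vary with the design, so changes on different designs can be combined into a gain for all targets. The only obstacle would be a prior under which the fixed weights are stationary on every design. Each active learner constrains such a prior through its own two poles, and Lemma~\ref{lem:rigid} shows that the constraints are incompatible.

\section{Consequences, Algorithms, and Limits}

\subsection{Learning the Rule from Unlabeled Inputs}

\begin{corollary}\label{cor:unlab}
Assume \textnormal{(A2)}, \textnormal{(A3)} and $n\ge4M$. Let $\mathcal P$ be a weakly compact set of input laws with full support. There are $n'<\infty$, $c>0$ and one procedure that chooses $t\in[-1,1]$ from $\mathbf X$ and $n'$ independent unlabeled inputs, such that $W=w(t)$ satisfies \eqref{eq:main} for every law whose input law lies in $\mathcal P$.
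\end{corollary}

For example, $\mathcal P$ may consist of all laws on $[0,1]^d$ that are bounded below by a given positive multiple of Lebesgue measure.

\begin{proof}
Use the bounded Lipschitz metric. For each $P\in\mathcal P$, Theorem~\ref{thm:main} gives a rule that is valid on a ball of some radius $3\epsilon_P$ around $P$. Cover $\mathcal P$ by finitely many of the smaller open balls, with centers $P_r$ and radii $\epsilon_r=\epsilon_{P_r}$. Let $\hat Q$ be the empirical law of the unlabeled inputs. Use the rule of the first $P_r$ at distance less than $2\epsilon_r$ from $\hat Q$, and use $w$ if there is none.

If $\hat Q$ is at distance less than $\min_r\epsilon_r$ from the true input law, a valid rule is selected. The probability of this event tends to $1$ uniformly as $n'\to\infty$. This follows from Chebyshev's inequality, since the bounded Lipschitz unit ball is totally bounded in the supremum norm. Off this event, the conditional risk is at most a constant times $\E Y^2$. For large $n'$, at least half of the smallest of the finitely many gains remains.
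\end{proof}

\subsection{What Cannot Be Removed}

\begin{proposition}\label{prop:limits}
Assume \textnormal{(A1)} and \textnormal{(D1)} with $M=2$. Let $W=(\frac12+u,\frac12-u)$ be a weighting rule.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $u$ does not change sign and $\cE(W)\le\cE(\wu)$ for all laws with input law $P$, then $u=0$ almost surely.
\item If $\cE(W)\le\cE(\wu)$ for all laws, whatever their input law, then $u=0$ everywhere.
\end{enumerate}
\end{proposition}

Part (i) rules out constant weights. It also rules out the decreasing weights considered by \citet{fokoue}, so the ratio $\rho(\mathbf X)$ in Corollary~\ref{cor:geo} must be allowed to cross $1$. Part (ii) shows that some information on the input law is necessary.

\begin{proof}
By \eqref{eq:bayes}, the mean excess loss of $W$ over $\wu$ is $(u^2-u)d_1$ under $\E_1$ and $(u^2+u)d_2$ under $\E_2$, where $d_m=\E_m\|h_1-h_2\|^2$. Let $\mathbf K=(k(X_i,X_j))_{ij}$. The coefficient of $Y_i$ in $h_m(X_i)$ is $[\mathbf K(\mathbf K+n\lambda_mI)^{-1}]_{ii}$. It is strictly decreasing in $\lambda_m$, because $\mathbf K_{ii}>0$. Thus $d_m>0$ whenever the support of the input law contains one of the inputs. Part (i) follows by using $\E_2$ if $u\ge0$ and $\E_1$ if $u\le0$.

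For (ii), suppose that $u\ne0$ at a design whose distinct points are $z_1,\dots,z_p$. Among the designs on these points with $u\ne0$, keep those whose vector of multiplicities is lexicographically largest. They are permutations of one another and contain $z_1$. Give $z_i$ probability proportional to $\epsilon^{-(n+1)^{p-i}}$, and let $\epsilon\to0$. Every other design with $u\ne0$ then has negligible probability relative to the retained ones.

The input law tends to $\delta_{z_1}$, so each $d_m$ has a positive limit, common to the retained designs. One of the sums $\sum(u^2-u)$ and $\sum(u^2+u)$ over these designs is positive. For small $\epsilon$, the corresponding prior gives $W$ a larger average risk than $\wu$, a contradiction.
\end{proof}

\section{An Illustration: An Exponential Gain for All Targets}

\begin{proposition}\label{prop:large}
Let $M\ge2$ and $n\ge3$, and let $P$ be uniform on four points. There are a dictionary satisfying \textnormal{(D1)} and a geometric rule $W$ such that
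\[
\cE(W)\le2^{4-n}\,\cE(\wu)
\]
for every law with input law $P$.
\end{proposition}

\begin{proof}
Split the four points into two pairs, with feature vectors $(1,\pm\eta)$ and $(\pm\eta,1)$, where $0<\eta<1$. Let $k$ be the linear kernel of these features, and let $h$ be the minimum-norm least squares fit. Let $O$ be the event that the sample meets both pairs. Its probability is $1-2^{1-n}$.

The risks of $h\mathbf 1_O$ and $h/M$ are continuous functions of the four conditional means and four conditional variances. By scaling, restrict these parameters to the compact set where $\E Y^2=1$. We claim that, for some $\eta$, the first risk is strictly less than $2^{4-n}$ times the second throughout this set.

If not, there is a convergent sequence of violating parameters with $\eta\to0$. On $O$, the feature matrix has rank two even at $\eta=0$, and $h$ converges to the estimator that returns the sample mean within each pair. The risk of $h\mathbf 1_O$ therefore stays bounded, and hence so does the risk of $h/M$.

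For either pair, with a fixed positive probability the sample contains both points of that pair and no other point. One coefficient of $h$ is then the difference of the two site means divided by $2\eta$. Also, $\|h\|^2$ is $(1+\eta^2)/2$ times the squared length of the coefficient vector. Bounded risk thus forces the limiting variances to vanish and the limiting target to be constant on each pair.

It follows that the risk of $h\mathbf 1_O$ tends to $2^{1-n}$. The risk of $h/M$ has lower limit at least $(1-2^{1-n})(1-1/M)^2\ge3/16$. Since $2^{4-n}\cdot3/16>2^{1-n}$, this contradiction proves the claim.

Fix such an $\eta$. Let $\lambda_1\to0$, and let the other penalties tend to infinity while remaining distinct. Take $\rho=\rho_0$ on $O$ and $\rho=1/\rho_0$ elsewhere, with $\rho_0\to0$. On each of the finitely many designs, $\hat f_W\to h\mathbf 1_O$ and $\hat f_{\wu}\to h/M$ as linear maps of the responses. The risks converge uniformly on the compact parameter set, so the strict inequality persists.
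\end{proof}

\section{Conclusion}

For kernel ensembles under random design, the superiority of structured weights requires no condition on the target. One geometric rule lowers both the bias and the variance of uniform averaging. For a common kernel, the only undominated fixed mixtures are the single learners.

Several questions remain. We have not determined the best exponent in Theorem~\ref{thm:poly}, or the size of the gain when the penalties shrink with $n$. The proofs do not cover learners with an unpenalized component, such as classical smoothing splines. Finally, our rules do not attempt to match the best weights for a given target, and it is open whether one procedure can combine universal dominance with an optimal oracle inequality.

\end{document}
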